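# Closing the Gap between Adversarial and Stochastic MDPs without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning in an unknown Markov decision process [MDP] with $S$ states and $A$ actions, along a single trajectory of $T$ steps. An oblivious adversary chooses the reward functions, and each one is revealed after its step. We prove that regret $\tilde O(\sqrt{HSAT})$ against all stationary policies is achievable once $T$ exceeds a polynomial in the parameters. Here $H$ is the time needed to catch up with another trajectory. It is finite in every aperiodic communicating MDP, and no policy is required to mix. When the learner may wait in place, $H$ is at most of the order of the diameter $D$. The minimax regret is then $\tilde\Theta(\sqrt{DSAT})$, the same as for one fixed, known reward function. The result is information-theoretic. Its proof combines a Bayesian tracking rule, a cascade of learners that pass samples in one direction, and a compression lemma: the marginals of an $S$-state Markov chain can be described with $\tilde O(S)$ bits.

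## 1 Introduction

Is an unknown MDP harder to learn when an adversary picks the rewards? For episodic MDPs, Tiapkin, Chzhen and Stoltz (2025) showed that the regret has the same dependence on $S$, $A$ and $T$ as in the stochastic case, assuming full information and an oblivious adversary. The episodic rate has since been determined up to logarithms, even with bandit feedback (Li and Tsuchiya, 2026; M. Zhang, 2026).

The original model of Even-Dar et al. (2009) and Yu et al. (2009) has no episodes: the learner is never reset. In that model, both assumptions of Tiapkin et al. are necessary for $\sqrt T$ regret (Remark 3). We ask whether they suffice to reach the stochastic rate, which is $\sqrt{DSAT}$ for diameter $D$. The recent overview by Marin Moreno et al. (2026, Table 1) lists no guarantee for this model with unknown transitions.

The obstacle is slow mixing. If a policy moves between two regions with probability $p$ per step, then $T$ samples determine its long-run distribution only up to $1/\sqrt{pT}$. For $p=T^{-1/2}$, this error adds up to $T^{3/4}$. With a fixed reward, one can work with optimal policies, whose bias functions have span at most $D$. A learner that hedges against an adversary has no such protection, and neither does its comparator.

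**Contributions.**

1. We prove a $\tilde O(\sqrt{HSAT})$ regret bound with unknown transitions and no resets. The comparator is any stationary policy, even one that is periodic or never approaches equilibrium within $T$ steps.
2. We deduce that adversarial and fixed rewards have the same minimax regret $\tilde\Theta(\sqrt{DSAT})$ in communicating MDPs with a waiting action.
3. We remove two separate factors of $\sqrt S$. One comes from estimating the transitions and the other from the unknown dynamics of the comparator.

**Notation.** We write $\|\cdot\|$ for half the $\ell_1$ norm, so that $\|p-p'\|$ is the total variation distance. The Hellinger distance is given by $d^2(p,p')=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$. Recall that $\|p-p'\|^2\le d^2(p,p')\le \mathrm{KL}(p,p')$. Entropy and mutual information are $\mathrm{Ent}$ and $I$. The symbol $O$ hides absolute constants, $\tilde O$ also hides logarithms, and $O^*$ hides a factor $(DHSA\ln T)^{O(1)}$.

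### 1.1 Related work

**Episodic adversarial MDPs.** The bound of Rosenberg and Mansour (2019) is linear in $S$. Tiapkin et al. (2025) obtained $\sqrt S$ by combining policy optimization with an argument of Z. Zhang et al. (2023). Schlisselberg et al. (2026) improved the dependence on the horizon. Kulkarni et al. (2026), Li and Tsuchiya (2026) and M. Zhang (2026) treated bandit feedback.

**MDPs without resets.** For fixed rewards, Jaksch et al. (2010) proved the lower bound $\Omega(\sqrt{DSAT})$. It is attained for large $T$, up to logarithms, by Z. Zhang and Ji (2019) and Boone and Z. Zhang (2024). For adversarial rewards, Even-Dar et al. (2009) assume a known kernel under which all policies mix. The closest work to ours is by Chandrasekaran and Tewari (2021), who replace mixing by communication and one waiting state. Dai et al. (2022) extend that work to bandit feedback. For stochastic dynamics, both papers assume that the kernel is known.

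**Borrowed techniques.** We pass to a Bayesian problem by minimax duality, as do Bubeck et al. (2015), and account for information as in Russo and Van Roy (2016). Following a moving distribution by coupling is the idea behind lazy online learning (Kalai and Vempala, 2005). Revealing a random number of samples is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Separating data into levels to preserve independence goes back to Auer (2002).

## 2 Problem Formulation

Let $\mathcal S$ and $\mathcal A$ have sizes $S,A\ge2$, and let $Z=\mathcal S\times\mathcal A$. The kernel $P=(P_z)_{z\in Z}$ and the rewards $r_1,\dots,r_T:Z\to[0,1]$ are fixed in advance and unknown. The initial state is $s_1$. At each step $t$, the learner:

1. picks an action $a_t$, which determines the pair $z_t=(s_t,a_t)$;
2. earns $r_t(z_t)$ and observes the function $r_t$;
3. moves to $s_{t+1}\sim P_{z_t}$.

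Let $\mu^{P,\pi}_t$ be the law of $z_t$ when a stationary, possibly randomized, policy $\pi$ is run from $s_1$. The regret is
$$R_T=\max_\pi\sum_{t=1}^T\langle\mu_t^{P,\pi},r_t\rangle-\mathbb E\sum_{t=1}^T r_t(z_t).$$
The kernel has diameter at most $D$ if any state can be reached from any other in expected time at most $D$.

**Definition 1.** An integer $H\ge1$ is a *catch-up time* of $P$ if the following holds for all states $x,y$. For every policy started at $y$, some policy started at $x$ yields, after $H$ steps, a state distribution within total variation $1/4$ of that of the first policy. Both policies may depend on the history. We denote by $\mathcal M(D,H)$ the set of kernels with diameter at most $D$ and catch-up time $H$.

**Example 2.** If some action leaves every state unchanged, then $H=\lceil4D\rceil$ works: draw a target from the desired distribution, travel there, and wait.

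More generally, suppose that from any state, any prescribed state can be occupied exactly $m$ steps later with probability at least $\epsilon$. Then $H=m\lceil2/\epsilon\rceil$ works. Simulate the other trajectory, try to meet it every $m$ steps, and adopt its policy after the first meeting. This covers every communicating MDP in which the uniformly random policy is aperiodic. With a single waiting state, the argument of Chandrasekaran and Tewari (2021) gives $m=O(D)$ and $\epsilon=\Omega(1/D)$, hence $H=O(D^2)$.

**Remark 3 (The assumptions).** Bandit feedback forces regret $\tilde\Omega(T^{2/3})$ (Dekel et al., 2014). An adaptive adversary forces linear regret with two freely chosen states, by always rewarding the unoccupied one.

The diameter alone does not suffice either. Take two states and two actions, which switch the state with probabilities $1$ and $1-1/T$. Then $D=1$. During the last $T/10$ steps, reward a uniformly random parity of $s_t+t$, and give no reward before. On average, the learner earns at most $0.6$ per rewarded step, while the better constant policy earns at least $0.7$.

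**Additional notation.** For a family of measures $(\mu^\xi)$ and a distribution $\sigma$ on the index $\xi$, let $\mu[\sigma]=\sum_\xi\sigma(\xi)\mu^\xi$. We write $\sigma\otimes\mu$ for the joint law $(\xi,z)\mapsto\sigma(\xi)\mu^\xi(z)$. For a joint law $Q$ of $(\xi,z)$, its $z$-marginal is $\bar Q$, and $P_z[Q]$ stands for $P_z[Q(\cdot\mid z)]$.

## 3 Algorithm and Main Result

Throughout, $T\ge(DHSA)^c$ for a large absolute constant $c$. Each term $O^*(T^{-\kappa})$ that appears below with a fixed $\kappa>0$ is then as small a constant as we wish.

### 3.1 A cascade of Bayesian trackers

**Reduction to a prior.** Round the rewards down to multiples of $1/T$. Partition the pairs $(P,\pi)$ with $P\in\mathcal M(D,H)$ by a grid of mesh $T^{-3}$, and keep one pair from each nonempty cell. These two operations change the regret by $O(1)$. They leave a finite set $\Xi$ of pairs $\xi=(P^\xi,\pi^\xi)$, with
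$$\Lambda=\ln|\Xi|=O^*(1).$$
We abbreviate $\mu_t^{P^\xi,\pi^\xi}$ to $\mu_t^\xi$.

The learner and the adversary now play a finite zero-sum game. By von Neumann's theorem, it suffices to fix an arbitrary known prior on $(\xi,r_1,\dots,r_T)$ and bound the expected regret against $\pi^\xi$.

**Parameters.** Set
$$n_0=\Big\lceil\frac{\sqrt T}{DSA}\Big\rceil,\quad L=H\big\lceil\sqrt{T/H}\,\big\rceil,\quad \beta=(S+3)\ln(2T),\quad J=\Big\lceil\frac{\log_2T}{40}\Big\rceil,\quad q=2^{-J}.$$
Thus $q$ is of order $T^{-1/40}$. Let $p_0=q$ and $p_i=2^{i-1}q$ for $1\le i\le J$. These numbers sum to one.

**Epochs and stores.** Learning takes place in at most $\sqrt{T/H}$ predetermined intervals of length $L$, called *epochs*. Each epoch is cut into *windows* of length $H$. There are $M\le T/H$ windows, and window $n$ starts at step $t_n$.

Each epoch independently receives *type* $i$ with probability $p_i$, and its transitions go into *store* $i$. Let $N_k^i(z)$ be the number of samples of $z$ in store $i$ at the start of epoch $k$. Let $\hat P_k$ be the empirical kernel of store $0$ at that time, and let $w_k(z)=\beta/N^0_k(z)$.

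By optional skipping, we may suppose that store $i$ is filled by reading, in order, sequences $X^i_{z,1},X^i_{z,2},\dots$. Given $\xi$ and the rewards, all these variables are independent, with $X^i_{z,m}\sim P^\xi_z$.

A warm-up phase and short pauses between epochs justify the following idealization, proved in Appendix A.

**Lemma 4.** At an additive cost $O(\sqrt{HT}\ln T)$ in regret, we may assume that:

1. store $0$ initially holds $n_0$ samples of each pair;
2. each epoch starts from a fresh draw of a distribution that depends only on $\xi$ and these initial samples;
3. the game publicly ends before epoch $k$ if $d^2(P^\xi_z,\hat P_{k,z})>w_k(z)$ for some $z$;
4. regret is counted only in the epochs that are played.

**What each level sees.** There are $J$ levels, $j=0,\dots,J-1$. An epoch of type $0$ is played by level $0$, and an epoch of type $i\ge1$ by level $i-1$. Level $j$ therefore plays with probability $2p_j$. At the start of window $n$, it has information $\mathcal G^j_n$, and $\sigma^j_n$ denotes the posterior law of $\xi$ given $\mathcal G_n^j$.

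Level $0$ sees the past rewards, the types of past epochs, the starting states so far, and whether the game has ended. It also sees the content of store $0$ at the start of each epoch.

Level $j\ge1$ sees everything that level $j-1$ sees, together with part of store $j$. To specify that part, define a forecast of the size of store $j$, and a quota:
$$\bar N_k^j(z)=p_j\sum_{\text{windows }n\text{ before epoch }k}\ \sum_{t\in\text{window }n}\mu_t[\sigma_n^{j-1}](z),$$
$$m^j_k(z)=\big\lfloor \bar N^j_k(z)/2\big\rfloor\,\mathbf 1\{\bar N^j_k(z)\ge q^4T\}.$$
At the outset, level $j$ draws independent uniform variables $U^j_z\in[0,1)$. At the start of epoch $k$, it is shown the first
$$\min\big\{\lfloor U^j_z\,m^j_k(z)\rfloor,\ N^j_k(z)\big\}\tag{1}$$
samples of $z$ in store $j$.

Levels never forget, so $\mathcal G^j_n$ increases with $n$. No level sees the trajectory of the current epoch beyond its starting state.

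**Within-window rule.** Fix a level and omit its index. Let $\nu^\xi_t$ be the law of $z_t$ when this level's policies for the current epoch are run in $P^\xi$ from the epoch's starting state. At the start of window $n$, the state marginal of $\nu^\xi_{t_n}$ is already determined for every $\xi$. Let $e_n$ be the total variation distance between the state marginals of $\nu_{t_n}[\sigma_n]$ and $\mu_{t_n}[\sigma_n]$.

The level considers a fictitious trajectory, called the *guide*:

1. Draw $\xi'\sim\sigma_n$, and draw $y$ from the state marginal of $\mu^{\xi'}_{t_n}$.
2. Given $y$, draw $x$ by maximal coupling, so that $x$ has the state marginal of $\nu_{t_n}[\sigma_n]$ and $\mathbb P(x\ne y)=e_n$.
3. Run $H$ steps from $x$ in $P^{\xi'}$. If $x=y$, use $\pi^{\xi'}$. Otherwise use a policy that catches up with $\pi^{\xi'}$ started at $y$.

Let $\gamma_t$ be the joint law of $\xi'$ and the guide's pair at step $t$. In state $s$ at step $t$, the level plays
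$$a_t\sim\bar\gamma_t(\cdot\mid s),$$
or a uniform action if the guide cannot be at $s$ at that step. By construction,
$$\|\gamma_t-\sigma_n\otimes\mu_t\|\le e_n.\tag{2}$$
Every level computes its policies in every epoch, whether or not it plays.

**Fact 5.** The information $\mathcal G_n^{j-1}$ is generated without using $X^j$ or $U^j$. Hence $X^j$, $U^j$ and $\mathcal G^{j-1}_n$ are independent given $\xi$.

Indeed, level $j-1$ reads only stores $0,\dots,j-1$. They are filled by policies that read no other stores, in epochs whose starting states are drawn afresh. The rewards do not react to the learner.

### 3.2 Main Result

**Theorem 6 (Main theorem).** There is an absolute constant $c$ with the following property. For $T\ge(DHSA)^c$, some strategy that knows only $S,A,D,H,T$ satisfies, for every $P\in\mathcal M(D,H)$ and every reward sequence,
$$R_T\le c\,\sqrt{HST\,(A+\ln T)}\;\ln T.$$

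*Proof.* We substitute the lemmas of Section 4 into the decomposition (3). By Lemma 13, level $0$ contributes $2qH\mathcal E_0=O^*(\sqrt{qT})\le\sqrt T$. For $j\ge1$, Lemmas 8, 12, 14 and 15 give
$$\mathcal E_j=O\Big(\sqrt{ST\ln^3T/H}+\ln T\,\sqrt{SAT/(Hp_j)}\Big).$$
Finally, $\sum_jp_j\le1$ and $\sum_j\sqrt{p_j}=O(1)$. ∎

**Corollary 7.** Let $S\ge10$, $A\ge11$, and let $D\ge20\ln S$ be an integer. Consider the MDPs of diameter at most $D$ that have a waiting action. For $T\ge(DSA)^{c'}$, with $c'$ an absolute constant, their minimax regret is $\tilde\Theta(\sqrt{DSAT})$. This holds for adversarial rewards and for a fixed known reward alike.

*Proof.* The upper bound is Theorem 6 with $H=4D$.

For the lower bound, we use Jaksch et al. (2010, Theorem 5). For $S,A'\ge10$, $D\ge20\log_{A'}S$ and $T\ge DSA'$, they construct MDPs of diameter $D$ with $S$ states, $A'$ actions and a common deterministic reward function. On one of them, any given learner falls short of $T$ times the optimal gain by $0.015\sqrt{DSA'T}$ in expectation.

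Take $A'=A-1$ and add a waiting action with reward zero. This cannot help the learner, since waiting steps can be skipped. An optimal stationary policy earns at least $T$ times the optimal gain minus $D$. ∎

In particular, Theorem 6 is optimal up to logarithms as a function of $H,S,A,T$.

**Comparison to Tiapkin et al. (2025).** Their analysis exploits the fact that values at one stage depend on the data only through later stages and visit counts. A continuing trajectory has no such ordering, and Fact 5 provides a substitute. Moreover, the distribution of their comparator is the same in every episode, whereas ours may drift for all $T$ steps.

**Comparison to Chandrasekaran and Tewari (2021).** With one waiting state and a known kernel, they obtain $\tilde O(D^2\sqrt{ST})$ against deterministic policies. For the same MDPs and large $T$, Theorem 6 gives $\tilde O(D\sqrt{SAT})$ against randomized policies, with the kernel unknown.

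## 4 Proof of Theorem 6

Fix a level $j$ and omit its index. Below, $t$ is a step, $n$ its window and $k$ its epoch. All quantities attached to unplayed epochs are zero. After the last window, $\mathcal G_{n+1}$ still includes that window's rewards.

Both $r_t$ and the family $\nu_t$ are $\mathcal G_{n+1}$-measurable. Therefore
$$\mathbb E\langle\mu^\xi_t-\nu^\xi_t,r_t\rangle\le\mathbb E\big\|\mu_t[\sigma_{n+1}]-\nu_t[\sigma_{n+1}]\big\|.$$
We insert $\mu_t[\sigma_n]$, $\bar\gamma_t$ and $\nu_t[\sigma_n]$, and use (2). The right-hand side is then at most the sum of
$$\begin{aligned}
\mathbf{(A)}_n&=\max_t\ \mathbb E\big\|\mu_t[\sigma_{n+1}]-\mu_t[\sigma_n]\big\|, &\qquad \mathbf{(B)}_n&=\mathbb E\,e_n,\\
\mathbf{(C)}_n&=\max_t\ \mathbb E\big\|\bar\gamma_t-\nu_t[\sigma_n]\big\|, & \mathbf{(D)}_n&=\max_t\ \mathbb E\big\|\nu_t[\sigma_{n+1}]-\nu_t[\sigma_n]\big\|.
\end{aligned}$$
The maxima run over $t_n\le t\le t_n+H$. At the endpoint $t_n+H$, only state marginals are compared.

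Write $\mathbf{(A)}=\sum_n\mathbf{(A)}_n$, and similarly for the other terms. Let $\mathcal E_j=\mathbf{(A)}+\mathbf{(B)}+\mathbf{(C)}+\mathbf{(D)}$. The type of an epoch is independent of $\xi$, the rewards and the policies computed for that epoch. Hence the expected regret under the prior is at most
$$O(\sqrt{HT}\ln T)+2H\sum_{j=0}^{J-1}p_j\,\mathcal E_j.\tag{3}$$

**Where the difficulty lies.** Term $\mathbf{(B)}$ is controlled by the other three, because the guide repairs most of any mismatch within one window. Term $\mathbf{(D)}$ accounts for the slow mixing of the learner. It is a product of two small effects: a window's rewards reveal little about $\xi$, and the learner's position depends little on $\xi$.

Direct bounds on $\mathbf{(A)}$ and $\mathbf{(C)}$ each lose a factor $\sqrt S$. For $\mathbf{(A)}$, we show that the comparator's marginals carry only $\tilde O(S)$ bits, although its chain has about $S^2$ parameters. For $\mathbf{(C)}$, we never need a sharp estimate of $P_z$. We only need its posterior mean to be insensitive to one bit, namely whether the comparator is at $z$.

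### 4.1 Term (B): Catching Up

**Lemma 8.** We have $\mathbf{(B)}\le\frac43\big(\sqrt{T/H}+\mathbf{(A)}+\mathbf{(C)}+\mathbf{(D)}\big)$.

*Proof.* By Definition 1, the law of the guide's final state is within $e_n/4$ of the state marginal of $\mu_{t_n+H}[\sigma_n]$. If windows $n$ and $n+1$ lie in the same epoch, the triangle inequality gives
$$\mathbf{(B)}_{n+1}\le\mathbf{(A)}_n+\tfrac14\mathbf{(B)}_n+\mathbf{(C)}_n+\mathbf{(D)}_n.$$
Sum over $n$, using $e_n\le1$ for the first window of each epoch. ∎

### 4.2 Additional Technical Tools

The next two lemmas are proved in Appendix B. The second is a variant of the Hellinger chain rule (Jayram, 2009).

**Lemma 9.**

(a) If $d(p^\xi,p^{\xi'})\le\epsilon$ for all $\xi,\xi'$ in the supports of $\rho$ and $\rho'$, then $d^2(p[\rho],p[\rho'])\le\epsilon^2\|\rho-\rho'\|$.

(b) For joint laws $Q,Q'$, we have $\sum_z\bar Q(z)\,\|Q(\cdot\mid z)-Q'(\cdot\mid z)\|\le2\|Q-Q'\|$.

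(c) If each $f_n=(f^\xi_n)_{\xi\in\Xi}$ is a $\mathcal G_n$-measurable family of signed measures, then
$$\sum_n\mathbb E\big\|f_n[\sigma_{n+1}]-f_n[\sigma_n]\big\|\le2\Big(\Lambda\sum_n\mathbb E\|f^\xi_n\|^2\Big)^{1/2}.$$

**Lemma 10.** Consider two finite random sequences with the same initial law and with conditional kernels $K_i$ and $K_i'$. Let $a_i,b_i\ge0$ be functions of the history. Suppose that at each history, $d^2(K_i,K'_i)\le a_i$ or $\|K_i-K'_i\|\le b_i$. Then the laws of the sequences are within total variation $14\sqrt{\bar a}+2\bar b$, where $\bar a=\mathbb E\sum_ia_i$ and $\bar b=\mathbb E\sum_ib_i$ are computed under the first law.

**Two auxiliary chains.** Let $\omega_t=\sigma_n\otimes\nu_t$. Conditional laws of $\xi$ on null events are taken to be $\sigma_n$. Consider two Markov chains on window $n$. Both start from the state marginal of $\nu_{t_n}[\sigma_n]$ and use the policies $\bar\gamma_t(\cdot\mid s)$. Their transition kernels are
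$$P_z[\omega_t]\qquad\text{and}\qquad P_z[\gamma_t].\tag{4}$$
By induction on $t$, their marginals are $\nu_t[\sigma_n]$ and $\bar\gamma_t$, respectively. Lemma 10 therefore bounds $\mathbf{(C)}_n$.

In a played epoch, every posterior is supported on kernels that pass the test of Lemma 4. Any two such kernels satisfy
$$d^2(P_z^\xi,P_z^{\xi'})\le4w_k(z).\tag{5}$$

### 4.3 Term (A): Compressing the Comparator

**Lemma 11 (Compression).** For every kernel $P$ and stationary policy $\pi$, there is a random sequence $\zeta=(\zeta_t)_{t\le T+1}$ in $Z$ such that
$$\sum_t\big\|\mathrm{law}(\zeta_t)-\mu_t^{P,\pi}\big\|=O^*(T^{15/16}).$$
Moreover, $\zeta$ has expected description length $O(S\ln^3T)$ in a prefix code that does not depend on $(P,\pi)$.

The proof is in Appendix C. The sequence $\zeta$ is not a trajectory of the chain. It repeats a few short periodic words and changes word or phase only $\tilde O(S)$ times in expectation.

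**Lemma 12.** We have $\mathbf{(A)}=O\big(\sqrt{ST\ln^3T/H}\big)$.

*Proof.* Given $\xi$, draw $\zeta$ as in Lemma 11, independently of everything else. Then $\mathrm{Ent}(\zeta)=O(S\ln^3T)$. Write $\mu_t^\xi=\mathrm{law}(\zeta_t\mid\xi)+f^\xi_t$.

The $\sigma_n$-mixture of the first part is $\mathrm{law}(\zeta_t\mid\mathcal G_n)$. By Pinsker's inequality and the chain rule, this part contributes at most
$$\sum_n\sqrt{I(\zeta;\mathcal G_{n+1}\mid\mathcal G_n)}\le\sqrt{M\,\mathrm{Ent}(\zeta)}.$$
Each step $t$ appears in the maxima of at most two windows. By Lemma 9(c), the second part contributes $O^*(T^{15/32})\le\sqrt{T/H}$. ∎

### 4.4 Term (D): The Learner's Own Position

We first show that store $0$ gives a rough model of the pairs visited by every level. Let $\Psi_j=\mathbb E\sum_t\langle\nu_t^\xi,w_k\rangle$.

**Lemma 13.** For every level $j$, we have $\Psi_j=O^*(1/q)$ and $\mathcal E_j=O^*(\sqrt{T/q})$.

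*Proof.* Lemma 9(c) bounds $\mathbf{(A)}$ and $\mathbf{(D)}$ by $\sqrt{M\Lambda}$. Apply Lemma 10 to the chains (4) with $a=4w_k(z)$, as allowed by (5) and Lemma 9(a). This gives $\mathbf{(C)}\le28\sqrt{M\Psi_j}$. By Lemma 8,
$$\mathcal E_j=O^*\big(\sqrt{T(1+\Psi_j)}\big).\tag{6}$$

Let $\Psi^\star=\mathbb E\sum_t\langle\mu^\xi_t,w_k\rangle$, which does not depend on $j$. The function $w_k$ is $\mathcal G_n$-measurable and at most $\beta/n_0$. Conditioning on $\mathcal G_n$ and using (6), we get
$$|\Psi_j-\Psi^\star|\le\frac{\beta H}{n_0}\big(\mathbf{(B)}+\mathbf{(C)}\big)=O^*\big(\sqrt{1+\Psi_j}\big).\tag{7}$$

Level $0$ fills store $0$ with probability $q$ in each epoch, so
$$q\Psi_0=\beta\,\mathbb E\sum_{k,z}\frac{N^0_{k+1}(z)-N^0_k(z)}{N^0_k(z)}\le\beta SA\Big(1+\frac L{n_0}\Big)\ln T=O^*(1).$$
Now (7) for level $0$ gives $\Psi^\star=O^*(1/q)$. Then (7) for level $j$ gives $\Psi_j=O^*(1/q)$, and (6) gives the bound on $\mathcal E_j$. ∎

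**Lemma 14.** Let $\chi_t=\|\nu_t^\xi-\nu_t[\sigma_n]\|$. Then
$$\sum_t\mathbb E\chi_t=O^*(T^{3/4}q^{-1/2})\qquad\text{and}\qquad\mathbf{(D)}=O^*(T^{1/4}q^{-1/2})\le\sqrt{T/H}.$$

*Proof.* Define $\hat\nu_t$ like $\nu^\xi_t$, with $\hat P_k$ in place of $P^\xi$. Apply Lemma 10 from the start of the epoch:
$$\|\nu_t^\xi-\hat\nu_t\|^2\le196\sum_{u\in\text{epoch }k}\langle\nu^\xi_u,w_k\rangle.$$
Since $\hat\nu_t$ is $\mathcal G_n$-measurable, Jensen's inequality gives $\mathbb E\chi_t^2\le4\,\mathbb E\|\nu^\xi_t-\hat\nu_t\|^2$. Hence
$$\sum_n\max_t\mathbb E\chi_t^2\le784\,L\Psi_j=O^*(\sqrt T/q).$$
The first claim follows by Cauchy–Schwarz. The second follows from Lemma 9(c) with $f^\xi_n=\nu_t^\xi-\nu_t[\sigma_n]$. ∎

### 4.5 Term (C): Transition Errors

**Lemma 15.** For $j\ge1$, we have $\mathbf{(C)}=O\big(\ln T\,\sqrt{SAT/(Hp_j)}\big)$.

*Proof.* Call $z$ *heavy* in epoch $k$ if $N^0_k(z)\ge q^3T$, and *light* otherwise. Set $\epsilon^2=4\beta/(q^3T)$. By (5), Lemma 9(a) applies with this $\epsilon$ to every heavy pair.

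*Step 1: the quotas are almost always available.* In this step, $\nu,\sigma,\gamma,\chi,e$ refer to level $j-1$, which fills store $j$. Given $\xi$ and the rewards,
$$N_k^j(z)-p_j\sum_{t\text{ in epochs before }k}\nu^\xi_t(z)$$
is a martingale in $k$ with increments bounded by $L$. By Doob's inequality, its largest absolute value has expectation $O^*(T^{3/4})$. Also,
$$\big|\nu_t^\xi(z)-\mu_t[\sigma_n](z)\big|\le\chi_t+\|\nu_t[\sigma_n]-\bar\gamma_t\|+e_n.$$
Lemmas 13 and 14 therefore give $\mathbb E\max_k|N^j_k(z)-\bar N^j_k(z)|=O^*(T^{3/4}q^{-1/2})$.

A shortfall $N_k^j(z)<m^j_k(z)$ requires a deviation of at least $q^4T/2$. By Markov's inequality and a union bound over $z$, the probability $\delta$ that any shortfall occurs satisfies
$$\delta=O^*(T^{-1/4}q^{-9/2}).$$

*Step 2: an ideal posterior.* Return to level $j$. Define $\tilde{\mathcal G}_n$ like $\mathcal G_n$, except that the first $\lfloor U_z^jm^j_k(z)\rfloor$ entries of $X^j_z$ are revealed without the minimum in (1). Let $\tilde\sigma_n$ be the resulting posterior. It is used only in the analysis.

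The two observations differ with probability at most $\delta$. Apply Lemma 9(b) to their joint laws with $\xi$, and add the probability that they differ. This gives
$$\mathbb E\|\sigma_n-\tilde\sigma_n\|\le3\delta.\tag{8}$$
Let $\tilde\omega_t=\tilde\sigma_n\otimes\mu_t$, and define
$$g_t(z)=\mathbf 1\{z\text{ heavy}\}\ \mu_t[\tilde\sigma_n](z)\ d^2\big(P_z[\tilde\sigma_n],P_z[\tilde\omega_t]\big).$$

*Step 3: pinning.* We claim that, for each $z$,
$$\sum_t\mathbb E\,g_t(z)\le(6\ln^2T+2)/p_j.\tag{9}$$

Fix $t$ and condition on $\mathcal G^{j-1}_n$. This fixes $x_t=\mu_t[\sigma_n^{j-1}](z)$ and $m=m_k^j(z)$. By the tower property, the conditional mean of $g_t(z)$ is at most $\epsilon^2x_t$.

When $m\ge1$, there is a second bound. Let $E$ be a Bernoulli variable of parameter $\mu_t^\xi(z)$, independent of everything else given $\xi$. Let $X'$ be the first unrevealed entry of $X^j_z$. By Fact 5, its law given $\tilde{\mathcal G}_n$ is $P_z[\tilde\sigma_n]$. Given also $E=1$, its law is $P_z[\tilde\omega_t]$. Since $d^2\le\mathrm{KL}$, the conditional mean of $g_t(z)$ is at most $I(E;X'\mid\tilde{\mathcal G}_n)$.

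Let $\mathcal H$ consist of the variables $U^j_{z'}$ and the revealed entries of $X^j_{z'}$, for all $z'\ne z$. By Fact 5 again, $\lfloor U^j_zm\rfloor$ is uniform on $\{0,\dots,m-1\}$ and independent of $(E,\mathcal H,X_z^j)$. The chain rule yields
$$I(E;X'\mid\tilde{\mathcal G}_n)=\frac1m\sum_{i=0}^{m-1}I\big(E;X^j_{z,i+1}\mid\mathcal H,X^j_{z,1},\dots,X^j_{z,i}\big)\le\frac{\mathrm{Ent}(E)}m\le\frac{x_t\ln T+1/T}{m}.$$
The last step uses $\mathrm{Ent}(E)\le x_t\ln(e/x_t)$.

We now sum over $t$. During an epoch, $\bar N^j_k(z)$ increases by $p_j\sum_tx_t\le L\le q^4T$.

- In epochs with $\bar N^j_k(z)<q^4T$, use the first bound. Their total is at most $2\epsilon^2q^4T/p_j=8\beta q/p_j\le1/p_j$.
- In the other epochs, $m\ge\bar N^j_k(z)/3$, so $\sum_tx_t/m\le6\ln T/p_j$. The second bound then totals at most $6\ln^2T/p_j+1$.

This proves (9).

*Step 4: comparing the two chains.* Apply Lemma 10 to the chains (4). For light pairs, take $a=0$ and $b=2\sqrt{w_k(z)}\le4w_k(z)/\epsilon$. Summing over windows,
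$$\sum_n\mathbb E\,\bar b_n\le4\Psi_j/\epsilon=O^*(\sqrt{qT})\le\sqrt{T/H}.$$

For heavy pairs, take $b=0$ and $a_t(z)=d^2(P_z[\omega_t],P_z[\gamma_t])$. Pass through $P_z[\sigma_n]$, $P_z[\tilde\sigma_n]$ and $P_z[\tilde\omega_t]$, and use Lemma 9(a):
$$\tfrac14a_t(z)\le\epsilon^2\|\omega_t(\cdot\mid z)-\sigma_n\|+\epsilon^2\|\sigma_n-\tilde\sigma_n\|+d^2\big(P_z[\tilde\sigma_n],P_z[\tilde\omega_t]\big)+\epsilon^2\|\tilde\omega_t(\cdot\mid z)-\gamma_t(\cdot\mid z)\|.$$

We sum over heavy $z$ with weights $\nu_t[\sigma_n](z)$. The first term gives at most $\epsilon^2\,\mathbb E[\chi_t\mid\mathcal G_n]$. The last two terms are each at most $\epsilon^2$, so their weights can be changed to $\mu_t[\tilde\sigma_n](z)$ at a cost of at most
$$2\epsilon^2\big(\|\nu_t[\sigma_n]-\bar\gamma_t\|+\|\gamma_t-\tilde\omega_t\|\big).$$
After this change, the third term gives $\sum_zg_t(z)$. By Lemma 9(b), the fourth gives at most $2\epsilon^2\|\gamma_t-\tilde\omega_t\|$. By (2), we have $\|\gamma_t-\tilde\omega_t\|\le e_n+\|\sigma_n-\tilde\sigma_n\|$. Together with (8), these bounds give
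$$\sum_n\mathbb E\,\bar a_n\le4\sum_{t,z}\mathbb E\,g_t(z)+O(\epsilon^2)\Big(\sum_t\mathbb E\chi_t+T\delta+H\mathcal E_j\Big).$$

By Lemmas 13 and 14 and Step 1, the remainder is $O^*(T^{-1/4}q^{-15/2})=O^*(T^{-1/16})\le1$. By (9), the first sum is $O(SA\ln^2T/p_j)$. Finally, Lemma 10 and Cauchy–Schwarz give
$$\mathbf{(C)}\le14\Big(M\sum_n\mathbb E\,\bar a_n\Big)^{1/2}+2\sum_n\mathbb E\,\bar b_n,$$
which is the claimed bound. ∎

## 5 Conclusion and Limitations

The equivalence between adversarial and stochastic MDPs does not depend on episodes. With full information and an oblivious adversary, a learner that can wait pays the stochastic rate $\sqrt{DSAT}$ up to logarithms, however slowly the policies mix.

**Limitations.** The strategy comes from the minimax theorem. It can be computed by a finite linear program, but we give no polynomial-time implementation. The guarantee holds in expectation, requires upper bounds on $D$ and $H$, and applies only after a polynomial number of steps whose exponent is large. The lower bound concerns MDPs with $H=O(D)$. For a single waiting state, a factor $\sqrt D$ separates our two bounds.

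## Appendix A: Warm-Up and Pauses (Lemma 4)

**Warm-up.** For each pair $z$ in turn, run UCRL2 for $m=\lceil2(D+1)n_0\rceil$ steps, with the indicator of $z$ as reward. The optimal gain is at least $1/(D+1)$. By Jaksch et al. (2010, Theorem 2), the regret is at most $34DS\sqrt{Am\ln(m/\delta')}$ with probability $1-\delta'$.

For $\delta'=1/(SAT)$, this bound is $O^*(T^{1/4})\le n_0$. Hence, with probability $1-1/T$, every pair is visited at least $n_0$ times. The warm-up lasts $O(\sqrt T)$ steps. We keep the first $n_0$ transitions from each pair. By optional skipping, they can be coupled with independent samples.

**Confidence test.** By the method of types, the empirical law $\hat p$ of $m$ samples from $P_z$ satisfies $\mathrm{KL}(\hat p,P_z)>\beta/m$ with probability at most $(m+1)^Se^{-\beta}$. A union bound over $z$ and $m\le T$ shows that the test ever fails with probability at most $1/T$. The real learner cannot perform the test, and acts as if it always passes.

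**Pauses.** Suppose the initial test passes. Then $\|P_z-\hat P_{1,z}\|\le\epsilon_0$ for all $z$, where $\epsilon_0=\sqrt{\beta/n_0}\le1/(16H)$.

By Definition 1, there are $H$-step policies, one for each starting state, whose final laws in $P$ are pairwise within $1/2$. In $\hat P_1$, their final laws are pairwise within $1/2+2H\epsilon_0$. The learner selects, once, any family of policies with this last property.

In the true MDP, the selected family defines an $H$-step kernel whose rows are pairwise within $1/2+4H\epsilon_0\le3/4$. This kernel contracts total variation by a factor $3/4$. Before each epoch, the learner applies it $\lceil8\ln T\rceil$ times and discards the samples. Whatever the past, the resulting state has a law within $T^{-2}$ of the kernel's invariant distribution. That distribution depends only on $P$ and the initial samples.

The real and idealized games can therefore be coupled to agree with probability $1-O(1/T)$. The warm-up, the pauses and a final incomplete epoch take $O(\sqrt{HT}\ln T)$ steps in total. ∎

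## Appendix B: The Technical Tools

**Proof of Lemma 9.** For (a), couple $\rho$ and $\rho'$ maximally and use the joint convexity of $d^2$.

For (b), insert the law $\bar Q(z)Q'(\xi\mid z)$. Its distance to $Q$ is the left-hand side, and its distance to $Q'$ is $\|\bar Q-\bar Q'\|\le\|Q-Q'\|$. The same proof applies when $z$ is a continuous variable.

For (c), Cauchy–Schwarz gives
$$\big\|f_n[\sigma_{n+1}]-f_n[\sigma_n]\big\|\le d(\sigma_{n+1},\sigma_n)\Big(2\sum_{\xi'}\big(\sigma_{n+1}(\xi')+\sigma_n(\xi')\big)\|f_n^{\xi'}\|^2\Big)^{1/2}.$$
The quantity in large parentheses has expectation $4\,\mathbb E\|f^\xi_n\|^2$. Also,
$$\sum_n\mathbb E\,d^2(\sigma_{n+1},\sigma_n)\le\sum_nI(\xi;\mathcal G_{n+1}\mid\mathcal G_n)\le\Lambda.$$
A second application of Cauchy–Schwarz concludes. ∎

**Proof of Lemma 10.** Fix an event. Let $V_i\in[0,1]$ be its probability when the history up to index $i$ is continued with the kernels $K'$. Then $V_{i-1}=K'_iV_i$.

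Let $\delta_i=|(K_i-K'_i)V_i|$, and let $v_i$ be the variance of $V_i$ under $K_i$. Let $\bar\delta$ and $\bar v$ be their expected sums under the first law. By telescoping, the two probabilities of the event differ by at most $\bar\delta$.

Integrate $V_i-K_iV_i$ against the identity
$$K'_i-K_i=2\sqrt{K_i}\,\big(\sqrt{K'_i}-\sqrt{K_i}\big)+\big(\sqrt{K'_i}-\sqrt{K_i}\big)^2.$$
This gives $\delta_i\le2\sqrt{a_iv_i}+a_i$ when the Hellinger hypothesis holds. Otherwise $\delta_i\le b_i$.

Next, $K_iV_i^2-V_{i-1}^2\ge v_i-2\delta_i$, which sums to $\bar v\le1+2\bar\delta$. Therefore
$$\bar\delta\le2\sqrt{\bar a(1+2\bar\delta)}+\bar a+\bar b\le2\sqrt{\bar a}+\bar\delta/2+5\bar a+\bar b.$$
For $\bar a\le1$, this yields $\bar\delta\le14\sqrt{\bar a}+2\bar b$. For $\bar a>1$, the lemma is trivial. ∎

## Appendix C: Term (A), the Compression Lemma

In this appendix, time starts at $0$. Let $W$ be the state transition matrix of the policy, $(s_t)$ its chain, and $\lambda_t$ the law of $s_t$.

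Mixing $W$ with the uniform kernel, with weight $T^{-2}$, changes $\lambda_t$ by at most $1/T$ for $t\le T$. We may thus assume that all entries of $W$ are at least $1/(ST^2)$. The same lower bound then holds for its invariant law $\varpi$.

**Part 1: labels that rarely change.** Let $V$ be uniform on $\{0,\dots,2T-1\}$ and independent of the chain. Set $F(s,s')=\mathbb P(s_V=s,\,s_{V+1}=s')$. Call an edge *frequent* if $F(s,s')\ge\theta$, where $\theta=T^{-7/8}$.

Consider the strongly connected components of the graph of frequent edges. A component $C$ of period $p\le S$ splits into cyclic classes $C_i$, indexed by $i\in\mathbb Z/p\mathbb Z$. Its frequent edges lead from $C_i$ to $C_{i+1}$. A component without a cycle is given period $1$.

At time $t$, the chain has *label* $(C,i)$ if $s_t\in C_{i+t}$. There are at most $S$ labels. Let $\alpha_t$ be the law of the label at time $t$.

The label does not change along a frequent edge inside a component. We claim that every other edge has $F\le S^2\theta+1/(2T)$. This is clear for infrequent edges. A frequent edge $s\to s'$ between two components enters the set of states reachable from $s'$ by frequent edges. The flow $F$ out of that set is at most $S^2\theta$. The flow into it exceeds the flow out by at most $1/(2T)$, which proves the claim. Hence
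$$\sum_{t<2T}\|\alpha_{t+1}-\alpha_t\|=O^*(T^{1/8}).\tag{10}$$

**Part 2: the label determines the marginal.** Let $\kappa_s$ be the law of $V$ given $s_V=s$, and let $\kappa^+_s$ be its shift by one. Since $V\to s_V\to s_{V+1}$ is a Markov chain,
$$I(V;s_V\mid s_{V+1})=I(V;s_V)-I(V;s_{V+1})=\mathrm{Ent}(s_V)-\mathrm{Ent}(s_{V+1})+\frac{\mathrm{Ent}(s_{2T})-\mathrm{Ent}(s_0)}{2T}.$$
The laws of $(V,s_V)$ and $(V+1,s_{V+1})$ are within $1/(2T)$. By continuity of entropy, the right-hand side is $O(\ln T/T)$.

Consider a frequent edge $s\to s'$. By Pinsker's inequality, $\kappa_s^+$ is within $O(\sqrt{\ln T/(\theta T)})$ of the law of $V+1$ given $s_{V+1}=s'$. By Lemma 9(b), that law is within $1/(\theta T)$ of $\kappa_{s'}$. Thus $\|\kappa_s^+-\kappa_{s'}\|=O^*(T^{-1/16})$.

Two states of the same cyclic class reach a common state by frequent paths of equal length. A shortest such pair of paths never repeats a pair of states, so its length is at most $S^2$. Hence $\|\kappa_s-\kappa_{s'}\|=O^*(T^{-1/16})$ whenever $s$ and $s'$ lie in the same class.

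Define $\lambda_t'$ by drawing $(C,i)\sim\alpha_t$, and then drawing a state from the law of $s_V$ conditioned on $C_{i+t}$. Then
$$\frac1{2T}\sum_{t<2T}\|\lambda_t-\lambda'_t\|=\sum_s\mathbb P(s_V=s)\,\big\|\kappa_s-\mathrm{law}(V\mid s_V\in\text{class of }s)\big\|=O^*(T^{-1/16}).\tag{11}$$

**Part 3: an analytic approximation of $\alpha_t$.** Let $Y$ be uniform on $\{0,\dots,m-1\}$, with $m=\lceil T^{3/4}\rceil$. For complex $\tau$ and a component $C$ of period $p$, define
$$f(\tau)(C,i)=\mathbb E\Big[\big(\lambda_Y\,e^{\tau(W^p-\mathrm{Id})/p}\big)(C_{i+Y})\Big].$$
The vector-valued function $f$ is entire.

For real $\tau\ge0$, this coordinate equals $\mathbb E\,\alpha_{Y+pN}(C,i)$, where $N$ is an independent Poisson variable of mean $\tau/p$. The laws of $Y+pN$ and $Y+\lfloor\tau\rfloor$ are within $(\sqrt{p\tau}+1)/m$. Thus, for $0\le\tau\le2T$,
$$\big\|f(\tau)-\mathbb E\,\alpha_{Y+\lfloor\tau\rfloor}\big\|_1=O^*(T^{-1/4}),\qquad\text{and so}\qquad\tfrac12\le\|f(\tau)\|_1\le2.$$
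Let $\tilde\alpha_t=f(t)/\|f(t)\|_1$, a probability vector. Together with (10), the last display gives
$$\sum_{t\le T}\|\tilde\alpha_t-\alpha_t\|=O^*(T^{3/4}+mT^{1/8})=O^*(T^{7/8}).\tag{12}$$

**Part 4: its path length is $O(S\ln^2T)$.** We first bound $f$ in a sector. The argument is a cycle-decomposition form of the eigenvalue bound of Dmitriev and Dynkin (1946); see also Mathieu (2006).

Let $K=W^p$. The flow $\varpi(s)K(s,s')$ is a nonnegative combination of simple cycles, each of length $\ell\le S$. For complex $g$, we have
$$\langle g,(\mathrm{Id}-K)g\rangle_\varpi=\sum_{s,s'}\varpi(s)K(s,s')\,\overline{g(s)}\,\big(g(s)-g(s')\big).$$
By the discrete Fourier transform, each cycle contributes a nonnegative combination of the numbers $1-\upsilon$ with $\upsilon^\ell=1$. Each such number is zero or has argument at most $\pi/2-\pi/S$ in absolute value.

Consequently, $\mathrm{Re}\big(\tau\langle g,(\mathrm{Id}-K)g\rangle_\varpi\big)\ge0$ whenever $|\arg\tau|\le\pi/S$. For such $\tau$, the operator $e^{\tau(K-\mathrm{Id})/p}$ is a contraction of $L^2(\varpi)$. Since $\varpi\ge1/(ST^2)$, we obtain $\|f(\tau)\|_1\le S^{3/2}T\le T^2$ throughout this sector.

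Fix a real $t\in[1,T]$. The disc of radius $R=t/S$ centered at $t$ lies in the sector. The function $\ln\|f\|_1$ is subharmonic. It is at most $\ln2$ on the real diameter and at most $2\ln T$ on the circle.

In either half-disc, the harmonic measure of the arc, seen from a point at distance $\rho$ from the center, is at most $\frac4\pi\arctan(\rho/R)\le2\rho/R$. The maximum principle therefore gives $\|f\|_1\le2e^4$ on the circle of radius $R/\ln T$. By Cauchy's estimate,
$$\|f'(t)\|_1\le\frac{2e^4S\ln T}{t}.$$
Integrating over $[1,T]$ and using $\|f(t)\|_1\ge1/2$, we get
$$\sum_{t<T}\|\tilde\alpha_{t+1}-\tilde\alpha_t\|=O(S\ln^2T).\tag{13}$$

**Part 5: the code.** Using successive maximal couplings, draw a sequence of labels with marginals $\tilde\alpha_t$. By (13), it changes $O(S\ln^2T)$ times in expectation.

Independently, draw one pair for each cyclic class. Its state follows the law of $s_V$ conditioned on that class, and its action follows $\pi$. When the label at time $t$ is $(C,i)$, let $\zeta_t$ be the pair drawn for $C_{i+t}$. By (11) and (12), the marginal errors sum to $O^*(T^{15/16})$.

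To describe $\zeta$, list the drawn pairs as one cyclic word per component. These words have total length at most $S$, so this takes $O(S\ln(SA))$ bits. Then give the initial label, followed by the time and the new value of each change, using $O(\ln T)$ bits per change. The decoder needs nothing else, and the expected length is $O(S\ln^3T)$. ∎
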